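\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsthm,amssymb,amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Sh}{\operatorname{Sh}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}

\title{Shapley-Shubik power is proportional to weight up to a factor of two in majority games with interval votes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In binary weighted voting a player of positive weight may have no power at all. We show that the discrepancy between weight and power is bounded when votes are taken from an interval. Suppose that a proposal passes if the weighted mean of the votes $x_i\in[0,1]$ is at least $1/2$, and that power is measured by the roll-call Shapley-Shubik index with independent uniform votes. Then, for any number of players and all positive weights, the power per unit of weight of any two players differs by a factor of at most two. The constant is optimal, and the bound persists if the output is any symmetric convex-concave function of the weighted mean. For every other quota in $(0,1)$ we obtain a bound that depends only on the quota. For each fixed quota we also determine exactly for which players power is asymptotic to weight as the largest weight tends to zero. With $j$ equally spaced input levels, majority games obey the factor $2+\varepsilon$ for all players whose weight is at least $M(\varepsilon)/j$ times the largest weight.

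\vskip 3mm
\noindent {\it Math. Subj. Class. (2020)}: Primary 91B12, 91A12; Secondary 60G50, 60K05.

\noindent {\it JEL Class.}: C71, D71, D72.
\end{abstract}

\section{Introduction}

Power indices such as those of Shapley and Shubik \cite{SS} and Banzhaf \cite{Banzhaf} are needed because voting weights are a poor guide to influence. Under majority rule with weights $2,2,2,1$, the last player holds a seventh of the weight and never affects the decision. A long line of work, going back to Penrose \cite{Penrose}, asks when power is nevertheless close to weight. Neyman \cite{Neyman} proved that, for a fixed relative quota in $(0,1)$, the $\ell_1$-distance between the Shapley-Shubik index and the relative weights tends to zero with the largest relative weight. Convergence of the ratios of individual players, known as Penrose's limit theorem, was shown by Lindner and Machover \cite{LM} for sequences of games in which the weights are replicated sufficiently often. Bounds for a single game are studied in \cite{KurzApprox} and in \cite{GLT}; the latter paper bounds the joint power of all big players by a constant times their joint weight. As the example shows, a positive lower bound for each individual player is impossible.

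These results concern binary votes. Freixas and Zwicker \cite{FZ} introduced $(j,k)$ simple games, with $j$ levels of approval in the input and $k$ in the output, and Freixas \cite{Freixas} used the roll-call model to define a Shapley-Shubik index $\Phi$ for them. Kurz \cite{KurzConvex} defined the corresponding index $\Psi$ for votes in $[0,1]$, together with weighted and threshold games for such votes. Kurz, Moyouwou, and Touyem \cite{KMT19,KMT20} gave axiomatizations. In \cite{KMT20} they expressed both indices as the Shapley value of a TU game, which they call the average game. Explicit values of $\Psi$ are known for special classes such as additive games and monomials \cite{KurzImportance}, and there is a limit theorem for the Banzhaf index with abstention \cite{Lindner}. We are not aware of any general bound that relates $\Psi$ to the weights of a threshold game.

So, does the discrepancy between weight and power survive when votes are graded? Our main result, Theorem~\ref{thm_main}, says that at most a factor of two survives. If $v$ is the majority game with votes in $[0,1]$ and positive weights $w_1,\dots,w_n$, then
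\[
  \frac12\cdot\frac{w_i}{w_h}\;\le\;\frac{\Psi_i(v)}{\Psi_h(v)}\;\le\;2\cdot\frac{w_i}{w_h}
  \qquad\text{for all players } i,h,
\]
and the constants are best possible. There is no further assumption on $n$ or on the weights. The same bound holds whenever the output is a symmetric convex-concave function of the weighted mean of the votes.

For other quotas in $(0,1)$ we get a constant that depends only on the quota (Proposition~\ref{prop_any_quota}). If the quota is fixed and all weights are small, a player's power per unit of weight is close to twice the mean distance between its vote and the decision (Theorem~\ref{thm_limit}). Consequently, with interval votes, Penrose's limit theorem holds uniformly for all players at every quota other than $1/2$. At quota $1/2$ power is asymptotic to weight exactly for the players with $w_i/\|w\|_2\to0$ (Corollary~\ref{cor_penrose}). Finally, for majority games with $j$ equally spaced input levels, the factor $2+\varepsilon$ holds once $j$ exceeds a constant $M(\varepsilon)$ times the ratio of the largest to the smallest weight, however many players there are (Theorem~\ref{thm_finite}).

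Our starting point is the average game of \cite{KMT20}. Its values for a majority game are volumes of slabs of a cube. We rewrite them by means of sums of random unit vectors in $\mathbb{R}^3$, a known device in the study of cube sections, see \cite[Proposition 3.2]{KR}. The marginal contributions then involve the Newton potential and its gradient. The factor two comes from applying Newton's shell theorem from a suitable stopping time of the roll call onwards. For the limit theorem we follow Neyman \cite{Neyman} in viewing the roll call as a renewal process, and we use an identity that is special to uniform votes.

Section~\ref{sec_prelim} fixes the notation. In Section~\ref{sec_average} we compute the marginal contributions in the average game and prove its concavity for the class of games in our main theorem. That theorem is proved in Section~\ref{sec_two}. Section~\ref{sec_limit} contains the limit theorem, and Section~\ref{sec_finite} treats arbitrary quotas and $(j,k)$ simple games.

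\section{Preliminaries}
\label{sec_prelim}

The set of players is $N=\{1,\dots,n\}$. We abbreviate $A\cup\{i\}$ by $A+i$ and $A\setminus\{i\}$ by $A-i$. The indicator of an event $\mathcal{E}$ is $\ind(\mathcal{E})$, and $\E[X;\mathcal{E}]$ means $\E[X\,\ind(\mathcal{E})]$.

We rescale all levels of approval to the unit interval. For an integer $j\ge2$ the input set is $J=\{0,\Delta,2\Delta,\dots,1\}$ with $\Delta=1/(j-1)$. For $j=\infty$ we put $J=[0,1]$ and $\Delta=0$. Consider a monotone map $v\colon J^n\to[0,1]$ with $v(\mathbf{0})=0$ and $v(\mathbf{1})=1$. It is an \emph{interval simple game} if $j=\infty$. It is a \emph{$(j,k)$ simple game} if $j$ is finite and the values of $v$ are multiples of $1/(k-1)$. In all expectations the votes $x_1,\dots,x_n$ are independent and uniform on $J$.

\begin{definition}[\cite{KMT20}]
  The \emph{average game} of $v$ is the TU game given by
  \[
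    \widehat v(S)=\E\left[v(\mathbf{1}_S,x_{-S})-v(\mathbf{0}_S,x_{-S})\right],\qquad S\subseteq N.
  \]
\end{definition}

In the roll-call model the players announce their votes in a uniformly random order. Each player is credited with the amount by which its vote shortens the range of outputs that are still possible. The expected credit is the Shapley-Shubik index, written $\Phi_i(v)$ for $(j,k)$ simple games and $\Psi_i(v)$ for interval simple games. The following description is all that we need.

\begin{theorem}[{\cite[Theorems 4.1 and 6.1]{KMT20}}]
  \label{thm_KMT}
  The Shapley-Shubik index of a $(j,k)$ simple game or an interval simple game $v$ is the Shapley value of $\widehat v$.
\end{theorem}

In particular, the index is nonnegative, linear in $v$, zero for null players, and sums to $1$.

Let $t_1,\dots,t_n$ be uniform on $[0,1]$, independent of each other and of the votes, and let $A_t=\{l\in N: t_l\le t\}$. In Owen's form \cite{Owen}, the Shapley value of a TU game $H$ is
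\[
  \Sh_i(H)=\int_0^1\E\left[H(A_t+i)-H(A_t-i)\right]\dd t .
\]
From now on we set $H(A)=\E\,v(x_A,\mathbf{0}_{-A})$ and $H'(A)=1-\E\,v(x_A,\mathbf{1}_{-A})$. A TU game and its dual have the same Shapley value, so that
\begin{equation}
  \label{eq_two_parts}
  \widehat v(N\setminus A)=1-H(A)-H'(A)\qquad\text{and}\qquad \Sh_i(\widehat v)=\Sh_i(H)+\Sh_i(H').
\end{equation}

\emph{Weights} $w_1,\dots,w_n$ are positive numbers with sum $1$. We write $w(A)=\sum_{l\in A}w_l$ and $w\cdot x=\sum_{l\in N}w_lx_l$. The largest weight is denoted by $\omega$ and the Euclidean norm of the weight vector by $\|w\|$. Note that $\|w\|^2\le\omega\le\|w\|$.

\begin{definition}[{cf.\ \cite[Section 4]{KurzConvex}}]
  A \emph{weighted interval game} has the form $v(x)=\varphi(w\cdot x)$, where $\varphi\colon[0,1]\to[0,1]$ is nondecreasing with $\varphi(0)=0$ and $\varphi(1)=1$. For a quota $q\in(0,1)$ and $2\le j\le\infty$, the \emph{threshold game} $[q;w]_j$ is the map $x\mapsto\ind(w\cdot x\ge q)$ on $J^n$. For $q=1/2$ we call it a \emph{majority game}.
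\end{definition}

The \emph{$(j,k)$ simple game with weights $w$ and quotas $q_1,\dots,q_{k-1}$} is the arithmetic mean of the games $[q_1;w]_j,\dots,[q_{k-1};w]_j$. Thus our input levels are always equally spaced. The wider notion of weightedness in \cite{FZ} includes games that only distinguish high from low votes, and for these the binary counterexamples remain.

\begin{definition}
  A weighted interval game, and its function $\varphi$, are called \emph{sigmoid} if $\varphi$ is convex on $[0,1/2)$ and $\varphi(y)+\varphi(1-y)=1$ for all $y\ne1/2$.
\end{definition}

The majority game $[1/2;w]_\infty$ and the weighted mean $v(x)=w\cdot x$ are both sigmoid.

\begin{example}
  \label{ex_two}
  Let $v=[1/2;w]_\infty$ with $w=(a,1-a)$ and $1/2\le a<1$. Then $\widehat v(\{1\})=1$ and $\widehat v(\{2\})=(1-a)/a$, so that
  \[
    \frac{\Psi_1(v)}{w_1}=\frac{3a-1}{2a^2}\qquad\text{and}\qquad\frac{\Psi_2(v)}{w_2}=\frac1{2a}.
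  \]
  The quotient of these two numbers is $3-1/a$. It tends to $2$ as $a\to1$.
\end{example}

For $v=[q;w]_\infty$ and $n\ge2$ the convolution formula gives $\widehat v(\{i\})=w_if(q)$, where $f$ is the continuous density of $w\cdot x$. So the worths of the singletons, which are the natural Banzhaf-type measure, are exactly proportional to the weights. The difficulty with $\Psi$ is that it depends on the worths of all coalitions.

\section{The average game of a sigmoid game}
\label{sec_average}

Let $v(x)=\varphi(w\cdot x)$ be sigmoid. Apart from its value at $0$, the map $z\mapsto\varphi((1+z)/2)$ is the distribution function of a symmetric unimodal law on $[-1,1]$. By Khinchin's theorem \cite[Section V.9]{Feller}, such a law is a mixture of the uniform laws on the intervals $[-w_0,w_0]$ with $0\le w_0\le1$, where $w_0=0$ stands for the point mass at $0$. The value $\varphi(1/2)$ has no effect on $\widehat v$. Concavity and the inequality of our main theorem are linear conditions on $\widehat v$, so they pass to mixtures. We may therefore assume that
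\[
  \varphi(y)=\PP(w_0\xi_0\le 2y-1)
\]
for a fixed $w_0\in[0,1]$ and a further independent random variable $\xi_0$ that is uniform on $[-1,1]$. The majority game is the case $w_0=0$. For $l\in N$ and $A\subseteq N$ put
\[
  \xi_l=2x_l-1,\qquad Y_A=w_0\xi_0+\sum_{l\in A}w_l\xi_l,\qquad \sigma_A=w(N\setminus A).
\]
By symmetry we have $H(A)=H'(A)=\PP(Y_A>\sigma_A)$.

Let $\theta_0,\dots,\theta_n$ be independent and uniform on the unit sphere of $\mathbb{R}^3$, and set
\[
  V_A=w_0\theta_0+\sum_{l\in A}w_l\theta_l,\qquad R_A=|V_A|,\qquad \mathcal{E}_A=\{R_A>\sigma_A\}.
\]
For $i\in A$ we define
\[
  p(A)=\E\left[\frac1{R_A};\mathcal{E}_A\right],\qquad
  m_i(A)=\E\left[\frac{\sigma_A\langle\theta_i,V_A\rangle}{R_A^3};\mathcal{E}_A\right],\qquad
  r_i(A)=p(A)-m_i(A).
\]
The next proof shows that these numbers are finite. We will repeatedly use that
\begin{equation}
  \label{eq_pointwise}
  \frac{\sigma_A\,|\langle\theta_i,V_A\rangle|}{R_A^3}\le\frac1{R_A}\qquad\text{on }\mathcal{E}_A.
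\end{equation}
In particular, $r_i(A)\ge0$.

\begin{lemma}
  \label{lem_marginal}
  For each $A\subseteq N$, the variable $Y_A$ has the law of $R_A\xi$, where $\xi$ is uniform on $[-1,1]$ and independent of $R_A$. For $i\in A$ we have
  \begin{equation}
    \label{eq_marginal}
    2\left(H(A)-H(A-i)\right)=w_i\,r_i(A).
  \end{equation}
\end{lemma}
\begin{proof}
  Let $e$ be one more independent uniform unit vector in $\mathbb{R}^3$. By Archimedes' theorem, the projection of a uniform unit vector to a fixed axis is uniform on $[-1,1]$. Conditioning on $e$ shows that we may take $\xi_l=\langle\theta_l,e\rangle$ for $0\le l\le n$. Conditioning on the $\theta_l$ instead shows that $Y_A=\langle V_A,e\rangle$ is uniform on $[-R_A,R_A]$. This is the first claim.

  Now let $i\in A$, so that $R_A>0$ almost surely. By rotational symmetry about $V_A$, the conditional mean of $e$ given the $\theta_l$ and $Y_A$ is $Y_AV_A/R_A^2$. Hence the measures $\PP(Y_A\in\mathrm{d}y)$ and $\E[\xi_i;Y_A\in\mathrm{d}y]$ have the densities
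  \[
    f_A(y)=\E\left[\frac1{2R_A};R_A>|y|\right],\qquad
    f_{A,i}(y)=\E\left[\frac{y\langle\theta_i,V_A\rangle}{2R_A^3};R_A>|y|\right].
  \]
  Note that $p(A)=2f_A(\sigma_A)$ and $m_i(A)=2f_{A,i}(\sigma_A)$. From $Y_A=Y_{A-i}+w_i\xi_i$ we get, with $s_y=(y-Y_{A-i})/w_i$,
  \begin{equation}
    \label{eq_densities}
    2w_if_A(y)=\PP(|s_y|<1),\qquad 2w_if_{A,i}(y)=\E\left[s_y;|s_y|<1\right]
  \end{equation}
  for almost all $y$. The variable $Y_{A-i}$ either has a density or is identically zero, so both right-hand sides are right-continuous on $[0,\infty)$. The same holds for $f_A$ by monotone convergence. This gives $\E[1/R_A]\le1/w_i$, and then $f_{A,i}$ is right-continuous on $[0,\infty)$ by dominated convergence. Thus (\ref{eq_densities}) holds for every $y\ge0$.

  Finally take $y=\sigma_A$ and $s=s_y$. Then $H(A)=\PP(\xi_i>s)$, $H(A-i)=\PP(s<-1)$, and $\PP(s=-1)=0$. So the left-hand side of (\ref{eq_marginal}) is $\E[1-s;|s|<1]$, which equals $w_ir_i(A)$ by (\ref{eq_densities}).
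\end{proof}

So $r_i(A)$ is a marginal contribution per unit of weight. We first compare it for two players.

\begin{lemma}
  \label{lem_compare}
  We have $m_l(A)\ge0$ whenever $l\in A$. If $i\ne h$, $w_i\ge w_h$, and $B\subseteq N\setminus\{i,h\}$, then
  \begin{itemize}
    \item[(a)] $r_i(B+i+h)\le r_h(B+i+h)$;
    \item[(b)] $r_h(B+h)\le r_i(B+i)$.
  \end{itemize}
\end{lemma}
\begin{proof}
  Let $\psi$ be a bounded odd function that is nonnegative on $(0,\infty)$. For $y,R\ge0$ we have $\int_{y-R}^{y+R}\psi=\int_{|y-R|}^{y+R}\psi\ge0$. By Lemma~\ref{lem_marginal} this implies
  \begin{equation}
    \label{eq_odd}
    \E\,\psi(y-Y_C)\ge0\qquad\text{for all }y\ge0\text{ and }C\subseteq N.
  \end{equation}
  Taking $\psi(z)=z\,\ind(|z|<w_l)$ and using (\ref{eq_densities}), we get $m_l(A)\ge0$.

  (a) Given $w_i\xi_i+w_h\xi_h=z$ with $0\le z\le w_i+w_h$, the point $(\xi_i,\xi_h)$ is uniform on a segment. Its midpoint is $(z/w_i,0)$ if $z\le w_i-w_h$, and otherwise it is
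  \[
    \left(1-\frac{w_i+w_h-z}{2w_i},\;1-\frac{w_i+w_h-z}{2w_h}\right).
  \]
  In both cases the first coordinate is at least the second. So the density $\psi$ of the signed measure $\E[\xi_i-\xi_h;w_i\xi_i+w_h\xi_h\in\mathrm{d}z]$ is odd and nonnegative on $(0,\infty)$. For $A=B+i+h$ we have $f_{A,i}(y)-f_{A,h}(y)=\E\,\psi(y-Y_B)$ almost everywhere. By (\ref{eq_odd}) and right-continuity, $f_{A,i}\ge f_{A,h}$ on $[0,\infty)$. Hence $m_i(A)\ge m_h(A)$, which is (a).

  (b) For $l\in\{i,h\}$ we have $H(B+l)-H(B)=\PP(\sigma_B-2w_lx_l<Y_B\le\sigma_B)$. Write $Y_B$ as $R_B\xi$, condition on $R_B=R$, and put $G(z)=\PP(\sigma_B-z<R\xi\le\sigma_B)$. By (\ref{eq_marginal}) it suffices to show that
  \[
    G(2w_hu)/w_h\le G(2w_iu)/w_i\qquad\text{for all }u\in[0,1].
  \]
  Note that $\sigma_B\ge w_i+w_h$. If $R\le w_i-w_h$, then $\sigma_B-2w_h\ge R$, and the left-hand side vanishes. If $R>w_i-w_h$, then $\sigma_B-2w_i>-R$. In this case $G$ is convex on $[0,2w_i]$ with $G(0)=0$, and the inequality follows.
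\end{proof}

The passage to three dimensions pays off in the following lemma.

\begin{lemma}
  \label{lem_newton}
  If $A\subseteq A'\subseteq N$, then $\mathcal{E}_A\subseteq\mathcal{E}_{A'}$. On $\mathcal{E}_A$, given $\theta_0$ and $(\theta_l)_{l\in A}$, the conditional means of $1/R_{A'}$ and $V_{A'}/R_{A'}^3$ are $1/R_A$ and $V_A/R_A^3$, respectively.
\end{lemma}
\begin{proof}
  By induction we may assume that $A'=A+l$ with $l\notin A$. On $\mathcal{E}_A$ we have $R_{A'}\ge R_A-w_l>\sigma_A-w_l=\sigma_{A'}$. Moreover $R_A>\sigma_A\ge w_l$, so the closed ball with center $V_A$ and radius $w_l$ avoids the origin. The function $1/|V|$ and the coordinates of $V/|V|^3$ are harmonic on $\mathbb{R}^3\setminus\{0\}$. Their means over the boundary of the ball are therefore their values at the center. This is Newton's shell theorem.
\end{proof}

\begin{proposition}
  \label{prop_concave}
  If $i\in A\subseteq A'$, then $r_i(A)\le r_i(A')$. Consequently, the average game of every sigmoid game is concave, i.e., $\widehat v(S+i)-\widehat v(S)$ is nonincreasing in $S\subseteq N-i$.
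\end{proposition}
\begin{proof}
  We may assume that $A\ne A'$, so that $\sigma_A>\sigma_{A'}\ge0$. By (\ref{eq_pointwise}), the number $r_i(A')$ is the integral of a nonnegative function over $\mathcal{E}_{A'}$. Restricting this integral to $\mathcal{E}_A$ and applying Lemma~\ref{lem_newton}, we obtain
  \[
    r_i(A')\ge p(A)-\frac{\sigma_{A'}}{\sigma_A}\,m_i(A)\ge r_i(A),
  \]
  since $m_i(A)\ge0$. By (\ref{eq_two_parts}) and (\ref{eq_marginal}) we have $\widehat v(S+i)-\widehat v(S)=w_i\,r_i(N\setminus S)$ for $i\notin S$, which gives the second claim.
\end{proof}

\section{Power and weight differ by a factor of at most two}
\label{sec_two}

We keep the notation of Section~\ref{sec_average}. For a single coalition $A$ the term $m_i(A)$ may cancel almost all of $p(A)$. The key point is that along the roll call it cancels at most half.

\begin{lemma}
  \label{lem_half}
  For any two distinct players $i$ and $h$,
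  \[
    \int_0^1t\,\E\,m_i(A_t+i+h)\dd t\le\frac12\int_0^1t\,\E\,p(A_t+i+h)\dd t .
  \]
\end{lemma}
\begin{proof}
  Put the other $d=n-2$ players in a uniformly random order, independent of the vectors $\theta_l$. For $0\le a\le d$ let $C_a$ consist of $i$, $h$, and the first $a$ of these players. Since
  \[
    \int_0^1t\binom{d}{a}t^a(1-t)^{d-a}\dd t=\frac{a+1}{(d+1)(d+2)},
  \]
  the claim is equivalent to
  \begin{equation}
    \label{eq_half}
    \E\sum_{a=0}^d(a+1)\frac{\sigma_{C_a}\langle\theta_i,V_{C_a}\rangle}{R_{C_a}^3}\,\ind(\mathcal{E}_{C_a})
    \le\frac12\,\E\sum_{a=0}^d\frac{a+1}{R_{C_a}}\,\ind(\mathcal{E}_{C_a}).
  \end{equation}
  Let $\alpha$ be the least $a$ for which $\mathcal{E}_{C_a}$ occurs. It exists almost surely, because $\sigma_N=0$. By Lemma~\ref{lem_newton}, the event $\mathcal{E}_{C_a}$ occurs exactly for $a\ge\alpha$.

  Condition on $\alpha$, on $C=C_\alpha$, and on $\theta_0$ and $(\theta_l)_{l\in C}$. Whether $\alpha=a$ depends only on the first $a$ players of the order, on their vectors, and on $\theta_0,\theta_i,\theta_h$. So the players outside $C$ are still in uniformly random order, and their vectors are still independent and uniform.

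  If $\alpha=d$, the sum on the left of (\ref{eq_half}) vanishes, since $\sigma_N=0$. Otherwise let $\alpha\le a\le d$. Each player outside $C$ lies outside $C_a$ with probability $\lambda_a=(d-a)/(d-\alpha)$, so $\sigma_{C_a}$ has conditional mean $\lambda_a\sigma_C$. We average first over the remaining vectors, using Lemma~\ref{lem_newton}, and then over the remaining order. The conditional mean of $1/R_{C_a}$ is $1/R_C$. The conditional mean of $\sigma_{C_a}\langle\theta_i,V_{C_a}\rangle/R_{C_a}^3$ is
  \[
    \lambda_a\,\frac{\sigma_C\langle\theta_i,V_C\rangle}{R_C^3}\le\frac{\lambda_a}{R_C},
  \]
  where we used (\ref{eq_pointwise}). The numbers $\lambda_\alpha,\dots,\lambda_d$ are decreasing and have arithmetic mean $1/2$. Chebyshev's sum inequality therefore gives $\sum_{a=\alpha}^d(a+1)\lambda_a\le\frac12\sum_{a=\alpha}^d(a+1)$. So (\ref{eq_half}) holds under the conditioning, and hence without it.
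\end{proof}

\begin{theorem}
  \label{thm_main}
  Let $v$ be a sigmoid game with weights $w$, for instance the majority game $[1/2;w]_\infty$. Then
  \begin{equation}
    \label{eq_main}
    \frac{\Psi_i(v)}{w_i}\le2\cdot\frac{\Psi_h(v)}{w_h}\qquad\text{for all }i,h\in N,
  \end{equation}
  and consequently
  \begin{equation}
    \label{eq_individual}
    \frac{w_i}2<\frac{w_i}{2-w_i}\le\Psi_i(v)\le\frac{2w_i}{1+w_i}<2w_i\qquad\text{for all }i\in N.
  \end{equation}
  The constant $2$ in (\ref{eq_main}) and the constant $1/2$ on the left of (\ref{eq_individual}) are best possible, already for majority games.
\end{theorem}
\begin{proof}
  Fix $i\ne h$ with $w_i\ge w_h$ and let $B_t=A_t\setminus\{i,h\}$. By Theorem~\ref{thm_KMT}, (\ref{eq_two_parts}), and (\ref{eq_marginal}), for $l\in\{i,h\}$ we have
  \[
    \frac{\Psi_l(v)}{w_l}=\int_0^1\E\left[t\,r_l(B_t+i+h)+(1-t)\,r_l(B_t+l)\right]\dd t.
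  \]

  \emph{The advantage of the heavier player.} By Proposition~\ref{prop_concave} and Lemma~\ref{lem_compare}(a),
  \[
    \frac{\Psi_i(v)}{w_i}\le\int_0^1\E\,r_i(B_t+i+h)\dd t\le\int_0^1\E\,r_h(B_t+i+h)\dd t .
  \]
  The last integrand is nondecreasing in $t$, again by Proposition~\ref{prop_concave}. So the last integral is at most $2\int_0^1t\,\E\,r_h(B_t+i+h)\dd t\le2\Psi_h(v)/w_h$.

  \emph{The advantage of the lighter player.} Lemma~\ref{lem_compare} gives $r_h\le p$ and $r_h(B_t+h)\le r_i(B_t+i)$. Together with Lemma~\ref{lem_half} we obtain
  \begin{align*}
    \frac{\Psi_h(v)}{w_h}&\le\int_0^1\E\left[t\,p(B_t+i+h)+(1-t)\,r_i(B_t+i)\right]\dd t\\
    &\le\int_0^1\E\left[2t\,r_i(B_t+i+h)+(1-t)\,r_i(B_t+i)\right]\dd t\le2\cdot\frac{\Psi_i(v)}{w_i}.
  \end{align*}

  This proves (\ref{eq_main}). Summing over all $h\ne i$ yields, for every player $i$,
  \[
    \frac{1-w_i}{2w_i}\,\Psi_i(v)\le1-\Psi_i(v)\le\frac{2(1-w_i)}{w_i}\,\Psi_i(v),
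  \]
  which is (\ref{eq_individual}). Both optimality claims follow from Example~\ref{ex_two} with $a\to1$.
\end{proof}

In Example~\ref{ex_two} the heavier player has the advantage. Example~\ref{ex_ocean} below shows that the factor two is also approached in favor of the lighter player. We do not know the least constant $c$ such that $\Psi_i(v)\le c\,w_i$ in all majority games with interval votes. Example~\ref{ex_two} with $a=2/3$ shows that $c\ge9/8$.

The inverse power problem asks for a game with a prescribed power distribution. For binary votes an exact solution need not exist, and there are obstructions even to approximate solutions, see \cite{AE,KurzInverse}. For interval votes a standard topological argument gives exact solutions, and Theorem~\ref{thm_main} locates them.

\begin{corollary}
  Let $\varphi$ be sigmoid and let $\beta_1,\dots,\beta_n>0$ have sum $1$. Then there are weights $w$ for which the game $x\mapsto\varphi(w\cdot x)$ has Shapley-Shubik index $\beta$. All such weights satisfy $\beta_i/2<w_i<2\beta_i$ for every $i\in N$.
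\end{corollary}
\begin{proof}
  For this proof we allow zero weights and write $\Psi(w)$ for the index. The function $\varphi$ is continuous except possibly at $1/2$, and each of $w\cdot(\mathbf{1}_S,x_{-S})$ and $w\cdot(\mathbf{0}_S,x_{-S})$ equals $1/2$ with probability zero. So $\Psi(w)$ is continuous on the simplex, and the sets $K_i=\{w:\Psi_i(w)\ge\beta_i\}$ are closed. If $w$ is supported on $S$, then $\sum_{i\in S}\Psi_i(w)=1$, so $w\in K_i$ for some $i\in S$. By the Knaster-Kuratowski-Mazurkiewicz lemma, closed sets with this covering property have a common point $w$. Both $\Psi(w)$ and $\beta$ sum to $1$, hence $\Psi(w)=\beta$. In particular all $w_i$ are positive. The last claim follows from (\ref{eq_individual}).
\end{proof}

\section{A limit theorem for threshold games}
\label{sec_limit}

In this section $2\le j\le\infty$ is arbitrary and $\eta=\Delta\omega$. We fix $\gamma\in(0,1/2]$. All implied constants in $O(\cdot)$ depend only on $\gamma$; in particular they do not depend on $n$, $w$, or $j$. For a fixed player $i$ and for $y>0$ we put
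\[
  W_t=w(A_t-i),\qquad Z_t=\sum_{l\in A_t-i}w_lx_l,\qquad T_y=\inf\{t\in[0,1]:Z_t>y\},
\]
where $T_y=\infty$ if $Z_1\le y$. The first lemma relates the time that $Z_t$ spends near a level to the moment at which it crosses that level.

\begin{lemma}
  \label{lem_crossing}
  Let $u$ be uniform on $[0,1]$ and independent of everything else, and let $g$ and $F$ be bounded, measurable, and nonnegative. For all $l\in N$ and $z\in\mathbb{R}$ we have
  \begin{equation}
    \label{eq_one_vote}
    \E\int_z^{z+w_lx_l}g(y)\dd y=w_l\,\E\left[(1-x_l)\,g(z+w_lx_l+w_l\Delta u)\right].
  \end{equation}
  Moreover,
  \begin{multline}
    \label{eq_crossing}
    \int_0^\infty g(y)\,\E\left[F(T_y,W_{T_y});T_y\le1\right]\dd y\\
    =\int_0^1\E\Bigg[\frac{F(t,W_t)}t\sum_{l\in A_t-i}w_l(1-x_l)\,g(Z_t+w_l\Delta u)\Bigg]\dd t .
  \end{multline}
\end{lemma}
\begin{proof}
  The left-hand side of (\ref{eq_one_vote}) is $w_l\int_0^1\PP(x_l>s)\,g(z+w_ls)\dd s$. For $j=\infty$ we have $\PP(x_l>s)=1-s$. For finite $j$, $a\in J\setminus\{1\}$, and $a\le s<a+\Delta$, we have $\PP(x_l>s)=(1-a)/(j\Delta)$. In both cases (\ref{eq_one_vote}) follows.

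  Almost surely, for $l\ne i$ we have $T_y=t_l$ if and only if $Z_{t_l}-w_lx_l\le y<Z_{t_l}$. So the left-hand side of (\ref{eq_crossing}) is
  \[
    \sum_{l\ne i}\E\left[F(t_l,W_{t_l})\int_{Z_{t_l}-w_lx_l}^{Z_{t_l}}g(y)\dd y\right].
  \]
  Applying (\ref{eq_one_vote}) conditionally on everything except $x_l$, we see that the $l$th term equals $\E[F(t_l,W_{t_l})\,w_l(1-x_l)\,g(Z_{t_l}+w_l\Delta u)]$. Given $t_l=t$, the set $A_t$ has the same law as it has given $l\in A_t$, and the latter event has probability $t$. Integrating over $t$ gives (\ref{eq_crossing}).
\end{proof}

We call a function \emph{unimodal} if all its superlevel sets are intervals.

\begin{lemma}
  \label{lem_renewal}
  Let $q\ge\gamma$ and $0<b\le\gamma/16$. If $g\colon\mathbb{R}\to[0,1]$ is unimodal and vanishes outside $[q-b,q]$, then
  \[
    \int_0^1\E\,g(Z_t)\dd t=2\int_{\mathbb{R}} g(y)\,\PP(Z_1>y)\dd y+O\left(b^2+b\|w\|+\eta\right).
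  \]
\end{lemma}
\begin{proof}
  \emph{Concentration.} Let $\Omega=\sup_t|W_t-t|+\sup_t|2Z_t-t|$. Both $W_t$ and $2Z_t$ are sums of independent processes and have mean $(1-w_i)t$. By symmetrization, the expected maximal deviation from this mean is at most twice the expected maximal modulus of the same sum with independent random signs. Given the times and the votes, the latter is a maximum of partial sums of independent centered variables with total variance at most $4\|w\|^2$. Doob's inequality and $w_i\le\|w\|$ give $\E\,\Omega=O(\|w\|)$.

  \emph{The contribution of $W_t\ge3q/2$.} Put
  \[
    F(t,W)=\frac t{W-q}\,\ind(W\ge3q/2),\qquad \varrho(y)=\E\left[F(T_y,W_{T_y});T_y\le1\right].
  \]
  Both functions take values in $[0,2/\gamma]$. Let $y\in[q-b,q]$ and suppose that $T=T_y\le1$. Then $y<Z_T\le y+\omega$. So $|T-2q|$ and $|W_T-2q|$ are both at most $D=\Omega+2b+2\omega$. If $D\le q/2$, then $W_T\ge3q/2$ and
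  \[
    |F(T,W_T)-2|=\frac{|(T-2q)-2(W_T-2q)|}{W_T-q}\le\frac{6D}q.
  \]
  If $D>q/2$, then $|F(T,W_T)-2|\le2/\gamma\le4D/\gamma^2$. Hence
  \begin{equation}
    \label{eq_rho}
    \varrho(y)=2\,\PP(Z_1>y)+O(b+\|w\|)\qquad\text{for }y\in[q-b,q].
  \end{equation}

  Let $g^+(y)$ and $g^-(y)$ be the supremum and the infimum of $g$ on $[y-\eta,y]$. Passing from $g$ to $g^\pm$ changes the length of the superlevel sets by at most $\eta$, so $\int(g^+-g^-)\le2\eta$. For $0\le s\le\eta$ we have $g^-(z+s)\le g(z)\le g^+(z+s)$. Applying (\ref{eq_crossing}) to $g^-$ and $g^+$, we find that
  \[
    I=\int_0^1\E\left[\frac{W_t-Z_t}{W_t-q}\,g(Z_t);\,W_t\ge3q/2\right]\dd t
  \]
  lies between $\int g^-\varrho$ and $\int g^+\varrho$. Thus $I=\int g\varrho+O(\eta)$, and in particular $I=O(b+\eta)$. Whenever the integrand of $I$ is nonzero, the fraction in it lies in $[1,1+2b/q]$. So deleting the fraction changes $I$ by $O(b^2+b\eta)$. With (\ref{eq_rho}) we conclude that
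  \[
    \int_0^1\E\left[g(Z_t);W_t\ge3q/2\right]\dd t=2\int_{\mathbb{R}}g(y)\,\PP(Z_1>y)\dd y+O\left(b^2+b\|w\|+\eta\right).
  \]

  \emph{The contribution of $W_t<3q/2$.} It remains to show that
  \[
    \PP\Big(\sum_{l\in A}w_lx_l\in[q-b,q]\Big)=O(b\|w\|+\eta)
  \]
  for every fixed coalition $A$ with $w(A)<3q/2$. For $A=\emptyset$ the probability is zero. Otherwise let $h$ be a heaviest player of $A$. Conditioning on the other votes bounds the probability by
  \[
    \left(\frac b{w_h}+\Delta\right)\PP\Big(\sum_{l\in A-h}w_lx_l\ge q-b-w_h\Big).
  \]
  The last sum has mean at most $3q/4$, and $\sum_{l\in A}w_l^2\le3qw_h/2$. If $w_h\le q/16$, then $q-b-w_h\ge7q/8$, and Hoeffding's inequality bounds the last probability by $\exp(-q/(48w_h))=O(w_h^2)$. If $w_h>q/16$, the bound $O(w_h^2)$ is trivial. So the product is $O(bw_h+\Delta w_h^2)=O(b\|w\|+\eta)$.
\end{proof}

\begin{theorem}
  \label{thm_limit}
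  Let $\gamma\le q\le1-\gamma$ and $i\in N$. For $v=[q;w]_\infty$ we have
  \[
    \frac{\Psi_i(v)}{w_i}=2\,\E\left|x_i-v(x)\right|+O(\|w\|).
  \]
  For $v=[q;w]_j$ with finite $j$ we have
  \[
    \frac{\Phi_i(v)}{w_i}=2\,\E\left|x_i-v(x)\right|+O\left(\|w\|+\frac\omega{jw_i}\right).
  \]
\end{theorem}
\begin{proof}
  If $w_i>\gamma/16$, then $\|w\|>\gamma/16$ and there is nothing to prove. So let $w_i\le\gamma/16$. We have
  \begin{equation}
    \label{eq_kernel}
    \Sh_i(H)=\int_0^1\E\,g(Z_t)\dd t,\qquad\text{where }g(y)=\PP(y<q\le y+w_ix_i).
  \end{equation}
  Lemma~\ref{lem_renewal} applies to this $g$ with $b=w_i$. Using (\ref{eq_one_vote}) we compute
  \begin{align*}
    \int_{\mathbb{R}}g(y)\,\PP(Z_1>y)\dd y&=\E\int_{q-w_ix_i}^q\ind(Z_1>y)\dd y=\E\int_{Z_1}^{Z_1+w_ix_i}\ind(y>q)\dd y\\
    &=w_i\,\E\left[(1-x_i)\,\ind(w\cdot x+w_i\Delta u>q)\right].
  \end{align*}
  Up to a null event, the last indicator differs from $v(x)$ only if $q-w_i\Delta<w\cdot x\le q$. Given the other votes, this has probability at most $\Delta$. Therefore
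  \[
    \Sh_i(H)=2w_i\,\E\left[(1-x_i)\,v(x)\right]+O(w_i\|w\|+\eta).
  \]
  Next, $H'(A)=\PP\left(\sum_{l\in A}w_l(1-x_l)>1-q\right)$. The same argument applies to the votes $1-x_l$ and the quota $1-q$; the strict inequality makes no difference to any step. It gives
  \[
    \Sh_i(H')=2w_i\,\E\left[x_i\,(1-v(x))\right]+O(w_i\|w\|+\eta).
  \]
  Now add both formulas as in (\ref{eq_two_parts}). Since $v$ is $\{0,1\}$-valued, $(1-x_i)v+x_i(1-v)=|x_i-v|$. Finally, $\eta=0$ for $j=\infty$, and $\eta\le2\omega/j$ otherwise.
\end{proof}

With $\xi_i=2x_i-1$, the main term satisfies
\begin{equation}
  \label{eq_main_term}
  \frac{1-\Delta}2\le2\,\E|x_i-v(x)|=1-2\,\E[\xi_i\,v(x)]\le1 .
\end{equation}
The upper bound holds because $v$ is monotone. The lower bound follows from $|x_i-v(x)|\ge\min\{x_i,1-x_i\}$, since this minimum has mean $(1-\Delta)/4$ for even $j$, mean $(1-1/j)/4$ for odd $j$, and mean $1/4$ for $j=\infty$.

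\begin{corollary}
  \label{cor_penrose}
  Fix $q\in(0,1)$ and consider a sequence of games $v=[q;w]_\infty$ with $\omega\to0$.
  \begin{itemize}
    \item[(a)] If $q\ne1/2$, then $\max_i|\Psi_i(v)/w_i-1|\to0$.
    \item[(b)] If $q=1/2$ and one player $i$ is chosen in each game, then $\Psi_i(v)/w_i\to1$ if and only if $w_i/\|w\|\to0$.
  \end{itemize}
\end{corollary}
\begin{proof}
  We have $\|w\|\to0$. By Theorem~\ref{thm_limit} and (\ref{eq_main_term}), $\Psi_i(v)/w_i=1-\chi_i+o(1)$ uniformly in $i$, where $\chi_i=2\,\E[\xi_i\,v(x)]$. If $q\ne1/2$, then by Chebyshev's inequality $v(x)$ takes one fixed value with probability tending to $1$. So $\max_i|\chi_i|\to0$.

  For $q=1/2$ we use the notation of Section~\ref{sec_average} with $w_0=0$. Integrating over $\xi_i$ gives
  \begin{equation}
    \label{eq_chi}
    \chi_i=\tfrac12\,\E\left[1-Y_{N-i}^2/w_i^2;\;|Y_{N-i}|<w_i\right].
  \end{equation}
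  By Lemma~\ref{lem_marginal}, $|Y_{N-i}|$ has a nonincreasing density, and $\PP(|Y_{N-i}|<w_i)=2w_if_N(0)$ by (\ref{eq_densities}). Hence $\frac23w_if_N(0)\le\chi_i\le w_if_N(0)$. The number $2\|w\|f_N(0)$ is the volume of the central section of the unit cube orthogonal to $w$. Every such volume lies in $[1,\sqrt2]$, see \cite{Ball}. So $w_i/(3\|w\|)\le\chi_i\le w_i/\|w\|$, and (b) follows.
\end{proof}

\begin{example}
  \label{ex_ocean}
  Let $v=[1/2;w]_\infty$, where $w_1=n^{-1/3}$ and the other $n-1$ weights are equal. As $n\to\infty$ we have $Y_{N-1}/w_1\to0$ in probability, where $N-1$ is the set of all players except player $1$. So $\chi_1\to1/2$ by (\ref{eq_chi}). Thus $\Psi_1(v)/w_1\to1/2$, whereas $\Psi_2(v)/w_2\to1$ by Corollary~\ref{cor_penrose}(b). The factor two of Theorem~\ref{thm_main} is therefore needed even if all weights tend to zero.
\end{example}

\section{Arbitrary quotas and $(j,k)$ simple games}
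\label{sec_finite}

No constant works for all quotas at once. Indeed, for two players and $q\le\min\{w_1,w_2\}$ the game $[q;w]_\infty$ has $\Psi_1=(1+q/w_2-q/w_1)/2$, which tends to $1/2$ as $q\to0$ whatever the weights are. For quotas bounded away from $0$ and $1$ there is again a bound that is independent of $n$ and $w$. We keep the conventions of Section~\ref{sec_limit} and make no attempt to optimize constants.

\begin{proposition}
  \label{prop_any_quota}
  If $\gamma\le q\le1-\gamma$ and $v=[q;w]_\infty$, then $\Psi_i(v)\ge\gamma^2w_i/64$ and $\Psi_i(v)=O(w_i)$ for all $i\in N$.
\end{proposition}
\begin{proof}
  The upper bound is contained in Theorem~\ref{thm_limit}, since $\|w\|\le1$. For the lower bound we may assume that $c=1-w_i>0$. We may also assume that $q\le1/2$, because replacing $q$ by $1-q$ interchanges $H$ and $H'$. Take $g$ as in (\ref{eq_kernel}). Then (\ref{eq_crossing}) with $F(t,W)=t$ gives
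  \[
    \int_0^\infty g(y)\,\E[T_y;T_y\le1]\dd y=\int_0^1\E\left[(W_t-Z_t)\,g(Z_t)\right]\dd t\le c\,\Psi_i(v).
  \]
  For $0<y\le c/2$ we have $\PP(T_y\le1)\ge1/2$ by symmetry, and $\PP(T_y\le t)\le ct/(2y)$ by Markov's inequality. Therefore
  \[
    \E[T_y;T_y\le1]\ge\int_0^{y/c}\left(\frac12-\frac{ct}{2y}\right)\dd t=\frac y{4c}.
  \]
  The interval $[cq(1-w_i/2),cq]$ has length $cqw_i/2$. On it we have $cq/2\le y\le c/2$ and $g(y)=1-(q-y)/w_i\ge1-3q/2\ge1/4$. Hence $c\,\Psi_i(v)\ge\frac{cqw_i}2\cdot\frac14\cdot\frac q8$, as claimed.
\end{proof}

\begin{lemma}
  \label{lem_discretize}
  If $\gamma\le q\le1-\gamma$, then $\Phi_i([q;w]_j)=\Psi_i([q;w]_\infty)+O(1/j)$ for all $i\in N$.
\end{lemma}
\begin{proof}
  We may assume that $j\ge64/\gamma$. If $x_l$ is uniform on $[0,1]$, then $\lfloor jx_l\rfloor/(j-1)$ is uniform on the $j$ input levels and differs from $x_l$ by at most $1/j$. Under this coupling every weighted partial sum moves by at most $1/j$. By (\ref{eq_kernel}), the values of $\Sh_i(H)$ for the two games differ by at most
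  \[
    \int_0^1\PP\left(|Z_t-q|\le1/j\right)\dd t+\int_0^1\PP\left(|Z_t+w_ix_i-q|\le1/j\right)\dd t,
  \]
  where all votes are interval votes. Apply Lemma~\ref{lem_renewal} for interval votes, with $\gamma/2$ in place of $\gamma$, to the indicator of $[y-1/j,y+1/j]$. This gives $\int_0^1\PP(|Z_t-y|\le1/j)\dd t=O(1/j)$, uniformly in $y\ge\gamma/2$. So the first integral is $O(1/j)$. If $w_i\le\gamma/2$, the same holds for the second integral, by conditioning on $x_i$. If $w_i>\gamma/2$, the second integrand is at most $2/(jw_i)=O(1/j)$. The term $\Sh_i(H')$ is treated in the same way.
\end{proof}

\begin{theorem}
  \label{thm_finite}
  The following hold with constants $M$ that do not depend on $n$, $w$, $j$, or $k$.
  \begin{itemize}
    \item[(a)] For each $\varepsilon>0$ there is an $M$ such that in every majority game $v=[1/2;w]_j$ any two players with $w_i,w_h\ge M\omega/j$ satisfy
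    \[
      \frac{\Phi_i(v)}{w_i}\le(2+\varepsilon)\cdot\frac{\Phi_h(v)}{w_h}.
    \]
    \item[(b)] For each $\gamma\in(0,1/2]$ there is an $M$ such that in every $(j,k)$ simple game $v$ with weights $w$ and quotas in $[\gamma,1-\gamma]$ each player with $w_i\ge M\omega/j$ satisfies $w_i/M\le\Phi_i(v)\le Mw_i$.
  \end{itemize}
\end{theorem}
\begin{proof}
  By linearity it suffices to consider $v=[q;w]_j$ with $\gamma\le q\le1-\gamma$, where $\gamma=1/2$ in (a). Let $M\ge2$, put $\delta=M^{-1/3}$, and let $w_i\ge M\omega/j$. Note that $j\ge M$.

  If $\|w\|\le\delta$, then Theorem~\ref{thm_limit} and (\ref{eq_main_term}) give
  \[
    \tfrac12-O(\delta)\le\Phi_i(v)/w_i\le1+O(\delta).
  \]
  For large $M$ this implies both claims.

  If $\|w\|>\delta$, then $\omega>\delta^2$, so that $1/j\le w_i/(M\omega)\le\delta w_i$. Lemma~\ref{lem_discretize} now gives
  \[
    \Phi_i(v)/w_i=\Psi_i([q;w]_\infty)/w_i+O(\delta).
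  \]
  For large $M$, claim (a) follows from (\ref{eq_main}) and the lower bound in (\ref{eq_individual}), and claim (b) follows from Proposition~\ref{prop_any_quota}.
\end{proof}

The order $\omega/j$ in Theorem~\ref{thm_finite} cannot be lowered. If $j$ is even, then $|2x_1-1|\ge1/(j-1)$ for every input level $x_1$. So in a majority game with two players and $w_2<w_1/(j-1)$, player $2$ is a null player.

\end{document}
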